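# When posterior variance bounds sampling variance in high dimensions: The exact price of a conservative sparsity prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian doubly robust procedures use the posterior variance of a nuisance model in place of its sampling variance. We determine when this is justified in regression with $p\ge n$ covariates and sparsity $s$. Every prior that contracts at the minimax squared rate $s\log p/n$ understates the sampling variance of some linear functional by a factor of order at least $\sqrt{\log p}$, even when the model is correct. More generally, no prior that is conservative up to a constant can contract faster than $s\log^2p/n$. We show that this rate is attained by a Laplace-type prior placed on a lattice. Under a sparse eigenvalue condition, its posterior variance bounds the sampling variance of every functional, in finite samples and with a constant arbitrarily close to one. The true regression need not be sparse or linear, and the posterior can be sampled in polynomial time. Finally, we bound how far any prior can understate sampling variance. Together these results show that a single-MCMC variance estimator for treatment effects fails under every rate-optimal sparsity prior, and they give a version with a finite sample guarantee.

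## 1 Introduction

Doubly robust estimators of treatment effects are often combined with Bayesian models for the treatment and the outcome. One attraction is that a posterior distribution appears to measure the uncertainty in these models without any large sample approximation. Antonelli, Papadogeorgou and Dominici (2022) made this proposal precise. They average the doubly robust estimator over the posterior. They then estimate its variance by adding its posterior variance to a bootstrap variance computed with the posterior held fixed. They argue heuristically that the sum is conservative in finite samples and under misspecification, and they apply it with spike and slab priors. Wu, Miles and Antonelli (2026) prove conservativeness under sample splitting when the true sampling distribution of the nuisance estimator is used. They leave open when a flexible posterior can replace that distribution. Other Bayesian corrections avoid the question by assuming rates that make nuisance variability negligible (Breunig, Liu and Yu, 2025; Yiu et al., 2025).

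Posterior and sampling variances agree asymptotically in regular parametric models. They can differ in infinite dimensions (Freedman, 1999) and under misspecification (Kleijn and van der Vaart, 2012). The discrepancy is severe when two models are equally wrong (Yang and Zhu, 2018; Huggins and Miller, 2023). Estimators built from posterior covariances repair it in fixed dimension, but are not consistent in general in high dimensions (Efron, 2015; Giordano and Broderick, 2023). For a Gaussian likelihood and a log-concave prior, classical inequalities show that posterior variance is conservative. However, the natural log-concave sparsity prior, the Bayesian lasso, does not contract at the sparse rate (Castillo, Schmidt-Hieber and van der Vaart, 2015). To our knowledge, it has not been known whether any prior can both adapt to sparsity and be conservative.

In this paper we answer that question with matching bounds. Theorem 1 shows that conservativeness costs every prior a factor of $\log p$ in its squared contraction rate. Theorem 2 limits how overconfident any prior can be. Theorem 3, our main result, constructs a prior that pays only this factor and is conservative for all functionals at once, under arbitrary misspecification of the mean. Its proof is a Brascamp–Lieb inequality for a discrete posterior. The same argument gives rapid mixing without assuming that the truth is sparse. The mixing results we know of for variable selection priors need a sparse truth with separated coefficients (Yang, Wainwright and Jordan, 2016), $n$ proportional to $p$ (Montanari and Wu, 2024), or $n$ superlinear in $s$ (Kumar et al., 2025), although they concern different priors.

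## 2 Notation, estimands, and assumptions

We observe $D_i=(X_i,T_i,Y_i)$ for $i=1,\dots,n$, where $T_i$ is binary. The estimand is the average treatment effect. The usual identifying assumptions give it a causal meaning, but our results concern variances and do not use them. **All probabilities are conditional on the covariates and treatments.**

Let $p_{ti}$ and $m_{ti}$ be the treatment probabilities and outcome means implied by parameters $\Psi$. Put $\theta_i=m_{T_i i}$ and $\omega_i=T_i/p_{1i}-(1-T_i)/p_{0i}$. The doubly robust estimator at $\Psi$ is
$$\Delta(D,\Psi)=\frac1n\sum_{i=1}^n\{m_{1i}-m_{0i}+\omega_i(Y_i-\theta_i)\}.\tag{1}$$
Its posterior mean is $\widehat\Delta$ and its posterior variance is $V_{\rm post}$. The variance estimator of Antonelli et al. (2022) is $V_{\rm naive}+V_{\rm post}$, where $V_{\rm naive}$ is the bootstrap variance of $\widehat\Delta$ with the posterior held fixed.

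The working outcome model is $Y\sim N(\theta,I_n)$, with a known scale absorbed into $Y$. For a proper prior $\Pi$, the posterior is $\mu_y\propto e^{-|y-\theta|^2/2}\,\Pi$, where $|\cdot|$ is the Euclidean norm. The true mean is $\theta^*=EY$. For a function $f$ of the outcome parameters with finite second moments, let $\hat f(y)=\mu_y(f)$. We compare
$$V(f)=\operatorname{Var}\{\hat f(Y)\}\qquad\text{and}\qquad W(f)=E\{\operatorname{Var}_{\mu_Y}(f)\}.$$
Posterior variance is conservative when $V(f)\le W(f)$.

Differentiating the posterior gives $\nabla\hat f(y)=\operatorname{Cov}_{\mu_y}(f,\theta)$. If $Y\sim N(\theta^*,I_n)$, the Gaussian Poincaré inequality $\operatorname{Var}h(Y)\le E|\nabla h(Y)|^2$ therefore yields
$$V(f)\le E\big\{\|\operatorname{Cov}_{\mu_Y}(\theta)\|_{\rm op}\operatorname{Var}_{\mu_Y}(f)\big\}.\tag{2}$$
For a log-concave prior on $\theta$, the operator norm is at most one (Brascamp and Lieb, 1976). This is the classical case mentioned above.

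Sparsity is defined relative to an $n\times p$ matrix $Z$ with columns $z_j$ of norm one. The columns may be covariates, basis functions, or their interactions with treatment. Throughout, $n\le p\le e^n$. Theorems 1 and 3 use the following assumption.

*Sparse eigenvalues:* There are $\kappa\in(0,1]$ and an integer $\bar s$, with $\kappa n/\log p\le\bar s\le n$, such that $\kappa|b|^2\le|Zb|^2\le|b|^2/\kappa$ for every $b$ with at most $\bar s$ nonzero entries.

This holds with high probability for independent sub-Gaussian rows whose covariance has eigenvalues bounded above and below (Rudelson and Zhou, 2013). On our scale, a radius $r$ for $|\theta-\theta^*|$ corresponds to a mean squared error of $r^2/n$.

## 3 Posterior variance under a general prior

### 3.1 Performance when the prior adapts to sparsity

The first result places no structure on the prior, which may be hierarchical, nonlinear, or dependent on $Z$.

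**Theorem 1.** *There are constants $c,C>0$, depending only on $\kappa$, with the following property. Let $1\le s\le r^2\le c\bar s$, and suppose that*
$$R=\frac{\sqrt s\,\log(p/r^2)}{r}\ge C.$$
*Let $Y\sim N(\theta^*,I_n)$. Suppose that the prior satisfies*
$$E\,\mu_Y(|\theta-\theta^*|>r)\le 1/20\tag{3}$$
*whenever $\theta^*=Z\beta^*$, $\beta^*$ has at most $s$ nonzero entries, and $|\theta^*|^2\le n$. Then for one such $\theta^*$ and some $j$, the functional $f=z_j^\top\theta$ satisfies*
$$V(f)\ge c^2R^2,\qquad W(f)\le V(f)^{1/2},\qquad\text{and hence}\qquad V(f)\ge cR\,W(f).$$

Consider the range $r^2\le\sqrt p$. A prior with the minimax rate $r^2\asymp s\log p$ has $R\asymp\sqrt{\log p}$, so it is overconfident by an unbounded factor. Conversely, suppose that $V(f)\le KW(f)+1$ for these functionals and truths, with $K\ge1$. Then $V(f)^{1/2}\le K+1$, and the theorem forces
$$r^2\ge c\,s\log^2p/K^2.\tag{4}$$

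Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs for arbitrary sparse estimators. The obstruction in (4) is specific to posterior distributions. To suppress $p$ null coordinates and still detect a weak signal, the posterior must leave a gap next to zero, and its mean then jumps across that gap from one sample to another. The proof is in Appendix A.

### 3.2 A limit on overconfidence

The next result needs no design assumption and no correct specification. Let $r_q$ be the $L^q$ norm of the estimation error $|\mu_Y(\theta)-\theta^*|$.

**Theorem 2.** *Let $Y\sim N(\theta^*,I_n)$. For every prior, every $\theta^*$, and every $f$ with $V(f)>0$,*
$$V(f)\le 2r_\infty W(f),\qquad V(f)\le\pi r_4\,\frac{\|\hat f-E\hat f\|_4}{\|\hat f-E\hat f\|_2}\,W(f).$$

Both bounds have the right order. For the first, let the prior be uniform on $\{\pm te_1\}$, let $\theta^*=0$, and take $f=\operatorname{sign}(\theta_1)$. Then $r_\infty=t$, $W=E\operatorname{sech}^2(tY_1)\le1/t$, and $V=1-W$. For uniformly bounded regression functions, the worst ratio $V/W$ is therefore of order $\sqrt n$.

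For the second, take $s=1$ in Theorem 1 and any prior for which $r$ and $r_4$ are of order $\sqrt{\log p}$. The functional found there has $\|\hat f-E\hat f\|_4\le2r_4$, so its ratio $V/W$ is of order exactly $\sqrt{\log p}$.

The proof is in Appendix B. Related variance inequalities appear in entropic optimal transport, where they are derived from the Prékopa–Leindler inequality (Delalande, 2022; Chizat, Delalande and Vaškevičius, 2024).

## 4 A conservative modeling framework in high dimensions

### 4.1 Lattice prior specification

The proof of Theorem 1 suggests keeping the gap next to zero but making it narrower than the noise level. Let $\theta=Z\beta$. For a spacing $\rho>0$, give the coefficients independent priors on $\rho\mathbb Z$:
$$\Pi(\beta_j=b)\propto e^{-\operatorname{pen}(|b|)},\qquad \operatorname{pen}(b)=\int_0^b\max\{\lambda-\gamma x,\,1/n\}\,dx,\qquad\lambda=\frac{A\log p}{\rho}.\tag{5}$$
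Here $A$ is a constant and $0\le\gamma\le\rho^2$. The choice $\gamma=0$ is the Bayesian lasso restricted to a lattice. For $\gamma>0$ the penalty levels off, as in Zhang (2010), which reduces the shrinkage of large coefficients. Quantized $\ell_1$ penalties have been used to prove risk bounds (Barron et al., 2008), and a gap next to zero is the defining feature of nonlocal priors (Johnson and Rossell, 2012). Here both serve to control the posterior covariance.

To sample from the posterior, start at $\beta=0$. For each $j$ and each sign, at rate one, propose $\beta'=\beta\pm\rho e_j$ and accept it with probability $\mu_y(\beta')/\{\mu_y(\beta)+\mu_y(\beta')\}$.

### 4.2 Finite sample properties

**Theorem 3.** *Fix $B\ge1$ and put $B_1=2B+34$. There are positive constants $A,C,\rho_0$, depending only on $\kappa$ and $B$, such that the prior (5) has the following properties whenever $1/n\le\rho\le\rho_0$.*

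*(a) For every $y$ with $|y|^2\le B_1n$, $\ \operatorname{Cov}_{\mu_y}(\theta)\preceq(1+C\rho^2)I_n$.*

*(b) Let $Y_1,\dots,Y_n$ be independent, with arbitrary distributions on $[-1,1]$, and let $\max_{ij}|Z_{ij}|\le B/\sqrt n$. Then for every $f$,*
$$V(f)\le\Big(1+C\rho^2+\frac{C}{\sqrt{\log p}}\Big)W(f).$$

*(c) Let $Y\sim N(\theta^*,I_n)$ for any $\theta^*$ with $|\theta^*|^2\le Bn$. Then for every $f$,*
$$V(f)\le(1+C\rho^2)W(f)+Ce^{-n/4}\{E\operatorname{Var}_{\mu_Y}(f)^2\}^{1/2}.$$

*(d) In the setting of (c), suppose that $|\theta^*-Z\beta^*|^2\le s\lambda^2\le n$ for some $\beta^*$ with at most $s$ nonzero entries, where $s\ge1$. Then*
$$E\,\mu_Y\big(|\theta-\theta^*|^2>C\rho^{-2}s\log^2p\big)\le C/p.$$

*(e) For every $y$ as in (a), the sampler is within total variation distance $Ce^{-n}$ of $\mu_y$ at time $Cn/\rho^2$. This takes $O(np/\rho^2)$ coordinate proposals on average.*

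With $\rho$ a small constant, parts (c) and (d) attain the bound (4). **The best squared contraction rate of a prior that is conservative up to a constant is therefore of order exactly $s\log^2p/n$**, in the range where (4) applies.

Only part (d) assumes that the truth is approximately sparse. Part (b) has no remainder term and allows discrete, heteroscedastic responses, so it also covers a linear working model for a binary treatment. The proof is in Appendices C and D.

## 5 Consequences for the doubly robust estimator

Give the treatment and outcome models independent priors. The posterior then factorizes, and the posterior mean $\bar\omega$ of the weights, assumed finite, does not depend on $Y$. From (1),
$$\widehat\Delta=\frac{\bar\omega^\top Y}{n}+\hat f_\Delta(Y),\qquad f_\Delta=\frac1n\sum_i(m_{1i}-m_{0i}-\bar\omega_i\theta_i).\tag{6}$$
The law of total variance gives $EV_{\rm post}\ge W(f_\Delta)$.

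### 5.1 Performance when the treatment model is misspecified

Antonelli et al. (2022) observed in simulations that their variance estimator appears consistent when only the treatment model is wrong. This cannot hold uniformly under any rate-optimal prior.

**Corollary 1.** *Let $X\in\{-1,1\}^{n\times p}$ hold the covariates of $n$ treated units, and put $Z=X/\sqrt n$. Suppose that the prior for their regression function satisfies the hypotheses of Theorem 1, with $E|\mu_Y(\theta)|^2=O(n)$ at the truths considered there. Then one can add controls, keeping the treated fraction of each covariate stratum in $[1/4,1/2]$, so that with a correct outcome model and a constant working propensity score,*
$$\operatorname{Var}(\widehat\Delta)\ge cR\;E(V_{\rm naive}+V_{\rm post}).$$

The proof is at the end of Appendix A.

### 5.2 Approach to inference with the lattice prior

Let $V_0=\operatorname{Var}(\bar\omega^\top Y/n)$ be the variance of $\widehat\Delta$ with the posterior held fixed. For outcomes as in Theorem 3(b) or (c), it is at most the observable quantity $|\bar\omega|^2/n^2$.

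**Corollary 2.** *Use the prior (5) for the outcome and any model for the treatment. In the setting of Theorem 3(b), let $K$ be the factor appearing there. Whether or not either model is correct,*
$$\operatorname{Var}(\widehat\Delta)^{1/2}\le V_0^{1/2}+(K\,EV_{\rm post})^{1/2}.$$
*If the outcome model is fitted on a separate sample, then $\operatorname{Var}(\widehat\Delta)\le V_0+K\,EV_{\rm post}$.*

Both statements follow by applying Theorem 3(b) to $f_\Delta$ in (6). The first uses the triangle inequality. The second uses the independence of the two terms. Gaussian outcomes are handled in the same way, with the remainder from Theorem 3(c).

Without sample splitting, standard errors must be added rather than variances. For example, estimate $EY(1)$ with a quarter of the units treated, working propensity $1/2$, and a flat prior on a constant mean $m$. The estimator at $m$ is $(m+\bar Y_{\rm treated})/2$. With unit error variance, the variance of its posterior mean is exactly $2(V_0+V_{\rm post})$.

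## 6 Discussion

Posterior variance can stand in for sampling variance in high dimensions, but not under a rate-optimal prior. The price is one logarithmic factor in the squared contraction rate. Paying it gives conservativeness for every functional, robustness to misspecification, and a polynomial time sampler.

The results have three limitations. First, they concern variance and not bias. Coverage of the treatment effect also needs a negligible bias, and the slower rate makes that requirement harder to meet. Second, they condition on the design and use a Gaussian working likelihood with known scale. We have not treated design variability, probit likelihoods, or designs with unbounded sparse eigenvalues. Third, the constants are not optimized, and we make no claim about performance at small sample sizes.

# Appendices

Constants $c$ and $C$ may change from line to line. We use two elementary facts.

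The first is a counting bound. For $t>0$,
$$|u|^2<\kappa t^2\bar s\quad\Longrightarrow\quad\#\{j:|z_j^\top u|\ge t\}\le\frac{|u|^2}{\kappa t^2}.\tag{A.1}$$
Indeed, any set $S$ of at most $\bar s$ such indices satisfies $t^2|S|\le|Z_S^\top u|^2\le|u|^2/\kappa$, which also rules out $|S|=\bar s$.

Second, for a proper prior, $\mu_y(e^{|y-\theta|^2/2})=1/\Pi(e^{-|y-\theta|^2/2})\le C_\Pi e^{|y|^2}$. Posterior moments of $\theta$ therefore grow at most polynomially in $y$. This justifies the Gaussian integrations by parts below.

## A Proof that sparse contraction forces overconfidence

*Choice of a coordinate.* Put $t=16r/\sqrt{\kappa s}\ge16$ and $\ell=\log(p/r^2)$. Since $\ell\ge R$, we may assume that $\ell$ is large and $s\le p/2$. Draw a uniform $s$-subset $S$ of the columns and a uniform $j\in S$. For $0\le u\le t$, define
$$\theta_u=t\sum_{i\in S\setminus j}z_i+uz_j,\qquad g=z_j^\top(\theta-\theta_0),\qquad\mathcal B=\{|\theta-\theta_0|\le r+t\}.$$
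In this appendix $\theta_u$ denotes a vector. We have $|\theta_u|^2\le st^2/\kappa\le n$ when $c$ is small, so (3) applies to every $\theta_u$. Let $P_u$ be the law of a posterior draw when $Y\sim N(\theta_u,I_n)$. Then $P_u(\mathcal B^c)\le1/20$.

Given $S\setminus j$, the index $j$ is uniform on at least $p/2$ values, while $P_0$ and $\mathcal B$ are fixed. By (A.1), the average of $P_0(|g|>1,\mathcal B)$ is at most $Cr^2/p$.

Given $S$, the law $P_t$ is fixed and $g-t=z_j^\top(\theta-\theta_t)$. The upper sparse eigenvalue bounds the average of $P_t(g<t/2,\ |\theta-\theta_t|\le r)$ by $4r^2/(\kappa st^2)=1/64$.

By Markov's inequality, some $(S,j)$ makes both probabilities at most three times these bounds. Fix it. Then
$$\eta:=P_0(|g|>1,\mathcal B)\le Ce^{-\ell},\qquad P_0(g\le1)\ge0.9,\qquad P_t(g\le1)\le0.1.$$
By continuity there is a $u$ with $P_u(g\le1)=1/2$. We take $\theta^*=\theta_u$.

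*The gap.* Put $b=\ell/(4t)=\sqrt\kappa R/64$, which exceeds one. We have $\mu_{y+uz_j}\propto e^{ug}\mu_y$, and $e^{t(b+1)}\le e^{\ell/2}$. Hence
$$\mu_{y+uz_j}(1<g<b,\ \mathcal B)\le e^{\ell/2}\,\frac{\mu_y(|g|>1,\mathcal B)}{\mu_y(|g|\le1)}.$$
Take $y\sim N(\theta_0,I_n)$. By Markov's inequality, the denominator is below $1/2$ with probability at most $2(1/20+\eta)$. For large $\ell$,
$$P_u(1<g<b)\le\tfrac1{20}+2(\tfrac1{20}+\eta)+2e^{\ell/2}\eta\le\tfrac14.$$
Thus $P_u(g\ge b)\ge1/4$, and
$$V(g)+W(g)=\operatorname{Var}_{P_u}(g)\ge(b-1)^2/8.$$

*Conclusion.* Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$W(g)=E\{z_j^\top\nabla\hat g(Y)\}=\operatorname{Cov}\{z_j^\top Y,\hat g(Y)\}\le V(g)^{1/2}.$$
For large $b$, the last two displays imply $V(g)\ge b^2/16$. Since $g$ and $z_j^\top\theta$ differ by a constant, Theorem 1 follows. ∎

*Proof of Corollary 1.* Take $j$ and $\theta^*$ as above, and write $V=V(z_j^\top\theta)$. We may assume $V\ge64$. For each treated unit $i$, add $2+X_{ij}$ controls with the same covariates and independent $N(0,1)$ outcomes. Fix the control regression at its true value, zero, and the working propensity at $1/3$. With $N$ units in total, (1) becomes
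$$\Delta(D,\Psi)=\{\omega^\top Y+\sqrt n\,z_j^\top\theta\}/N,\qquad|\omega|^2\le16n,$$
where $\theta$ holds the $n$ treated means and $Y$ holds all $N$ outcomes. Therefore
$$\operatorname{Var}(\widehat\Delta)\ge n(V^{1/2}-4)^2/N^2\ge nV/(4N^2),\qquad EV_{\rm post}\le nV^{1/2}/N^2.$$
The bootstrap variance is at most $N^{-2}$ times the sum of the squared posterior means of the summands in (1). This gives $EV_{\rm naive}\le CN^{-2}E\{|Y|^2+|\mu_Y(\theta)|^2\}\le Cn/N^2$. The ratio in the corollary is thus at least $cV^{1/2}$. ∎

## B Proof of the limit on overconfidence

Let $\mathcal N=-\sum_i\partial_i^2+(y-\theta^*)^\top\nabla$ be the Ornstein–Uhlenbeck operator. For a centered polynomial $\varphi$, put $v=\nabla\mathcal N^{-1}\varphi$. Then $E(v^\top\nabla h)=E(\varphi h)$. The Hermite expansion gives $E|v|^2\le E\varphi^2$ and $E\|\nabla v\|_{\rm F}^2\le E\varphi^2$.

Put $e(y)=\mu_y(\theta)-\theta^*$, so that $\nabla e=\operatorname{Cov}_{\mu_y}(\theta)$. By the Cauchy–Schwarz inequality,
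$$\{E(\varphi\hat f)\}^2=\{E\operatorname{Cov}_{\mu_Y}(f,v^\top\theta)\}^2\le W(f)\,E\{v^\top(\nabla e)v\}.$$
The product rule and a second integration by parts give
$$E\{v^\top(\nabla e)v\}=E(\varphi\,e^\top v)-E\{e^\top(\nabla v)v\}\le2\|\varphi\|_2\,\big\||e|\,|v|\big\|_2.$$
The last norm is at most $r_\infty\|\varphi\|_2$. It is also at most $r_4\||v|\|_4$.

Mehler's formula gives $|\nabla e^{-t\mathcal N}\varphi|\le(e^{2t}-1)^{-1/2}(e^{-t\mathcal N}\varphi^2)^{1/2}$. Integrating over $t>0$ yields $\||v|\|_4\le(\pi/2)\|\varphi\|_4$.

Now let $\varphi\to\hat f-E\hat f$, in $L^2$ for the first claim and in $L^4$ for the second. This proves Theorem 2. ∎

## C Proof of the covariance bound for the lattice prior

We expand the square of the sampler's generator, following the discrete Bochner method of Boudou et al. (2006). As in Kondratiev, Kuna and Ohlerich (2013) and in spectral gap arguments for spin glasses, we keep the sign of the interaction between coordinates. Here the first order interactions add up to the Gram matrix $G=Z^\top Z$, which is positive semidefinite. The second order terms involve essentially only the few coordinates that are able to move.

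### C.1 Assumptions and preliminaries

Write $L=\lambda\rho=A\log p$ and
$$\operatorname{Pen}(\beta)=\sum_j\operatorname{pen}(|\beta_j|),\qquad H(\beta)=\tfrac12|y-Z\beta|^2+\operatorname{Pen}(\beta),$$
so that $\mu=\mu_y\propto e^{-H}$. Let $|\beta|_0$ be the number of nonzero entries of $\beta$.

We have $\operatorname{pen}(\rho)\ge L-1$ and $\operatorname{pen}'\ge1/n$. Since $\rho\ge1/n$ and $p\ge n$, for large $A$,
$$\sum_{k\ne0}e^{-\operatorname{pen}(\rho|k|)/2}\le8n^2e^{-(L-1)/2}\le1/p.$$
It follows that
$$\sum_\beta e^{-\operatorname{Pen}(\beta)/2}\le e,\qquad\operatorname{Pen}(\beta)\ge L|\beta|_0/2.\tag{A.2}$$
The normalizing constant of $\mu$ lies between $e^{-|y|^2/2}$ and $e$. Consequently
$$\mu(\beta)\ge e^{-H(\beta)-1},\qquad\mu(e^{H/2})\le e^{1+|y|^2/2},\qquad\mu(|y-\theta|^4)\le C(1+|y|^2)^2.\tag{A.3}$$
In the rest of this appendix, $|y|^2\le B_1n$, and norms of functions refer to $\mu$.

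An *edge* in coordinate $j$ is a pair $e=\{\beta,\beta+\rho e_j\}$. Let $q_e$ be the conditional probability of its upper endpoint, and put $v_e=q_e(1-q_e)$. Let $\nabla_ef$ be the value of $f$ at the upper endpoint minus its value at the lower one.

Define $P_{jk}f$ by subtracting from $f$ its conditional mean on each edge joining $\beta_j=k\rho$ to $\beta_j=(k+1)\rho$, and setting the result to zero off these edges. This is an orthogonal projection. Put $\mathcal L_j=\sum_kP_{jk}$ and $\mathcal L=\sum_j\mathcal L_j$. Then $-\mathcal L$ is the bounded generator of the sampler.

At each $\beta$, summing over the two edges in coordinate $j$ that contain $\beta$, define
$$d_j=\sum_ev_e\le\tfrac12,\qquad a_j=\sum_ev_e\nabla_ef,\qquad\Gamma_j=\sum_ev_e(\nabla_ef)^2.$$
Then $a_j^2\le d_j\Gamma_j$. Put
$$\Gamma=\sum_j\Gamma_j,\qquad Q=|Za|^2+\sum_j(\Gamma_j/2-a_j^2).$$
Every term of $Q$ is nonnegative. The Dirichlet form $\mathcal E(f,g)=\mu(f\mathcal Lg)$ satisfies
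$$\mathcal E(f):=\mathcal E(f,f)=\mu(\Gamma),\qquad\mathcal E(f,u^\top\theta)=\rho\,\mu(u^\top Za).\tag{A.4}$$
Group the edges by coordinate and by the parity of $k$. This bounds $\Gamma$ by a sum of $2p$ conditional expectations of $f^2$, so $\|\Gamma\|_2\le2p\|f\|_4^2$.

### C.2 Behavior of one and two coordinates

**Lemma 1.** $\|\mathcal L_jf\|_2^2\ge(\rho^2/2-\rho^4)\,\mu(\Gamma_j)$.

*Proof.* Condition on the other coordinates, and let $\nu_k$ be the probability that $\beta_j=k\rho$. The function $\operatorname{pen}(|x|)+\gamma x^2/2$ is convex. Hence $\nu_k^2\ge e^b\nu_{k-1}\nu_{k+1}$ with $b=\rho^2-\rho^4$.

Put $q_k=\nu_{k+1}/(\nu_k+\nu_{k+1})$. We can write $P_{jk}f=x_k\phi_k$, where the unit vector $\phi_k\in L^2(\nu)$ takes the values $-(q_k/\nu_k)^{1/2}$ at $k$ and $\{(1-q_k)/\nu_{k+1}\}^{1/2}$ at $k+1$. Only adjacent vectors overlap, and
$$|\langle\phi_k,\phi_{k+1}\rangle|=\{(1-q_k)q_{k+1}\}^{1/2}\le e^{-b/2}\{q_k(1-q_{k+1})\}^{1/2}.$$
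Therefore
$$2\sum_k|x_kx_{k+1}\langle\phi_k,\phi_{k+1}\rangle|\le e^{-b/2}\sum_k\{q_kx_k^2+(1-q_{k+1})x_{k+1}^2\}=e^{-b/2}\sum_kx_k^2.$$
Since $\sum_kx_k^2=\nu(\Gamma_j)$ and $1-e^{-b/2}\ge\rho^2/2-\rho^4$, the claim follows. ∎

**Lemma 2.** *For $i\ne j$ and $\rho$ below an absolute constant,*
$$\mu(\mathcal L_if\,\mathcal L_jf)\ge\rho^2G_{ij}\,\mu(a_ia_j)-C\rho^4G_{ij}^2\,\mu(d_j\Gamma_i+d_i\Gamma_j),$$
*where $C$ is absolute.*

*Proof.* The product $P_{ik}f\,P_{jl}f$ is supported on disjoint lattice squares. Condition on one square, with corners $(\sigma,\tau)\in\{0,1\}^2$. Its law is
$$\pi_{\sigma\tau}\propto e^{h_1\sigma+h_2\tau-J\sigma\tau},\qquad J=\rho^2G_{ij}.$$
All bounds below are uniform in $h_1$ and $h_2$.

Let $v_1(\tau)$ and $v_2(\sigma)$ be the conditional variances of $\sigma$ and $\tau$. Put $F_\tau=f(1,\tau)-f(0,\tau)$ and $F'_\sigma=f(\sigma,1)-f(\sigma,0)$. On the square, $P_{ik}f=(2\sigma-1)v_1(\tau)F_\tau/\pi(\sigma\mid\tau)$, and similarly for $P_{jl}f$. Thus
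$$E_\pi(P_{ik}f\,P_{jl}f)=\sum_{\sigma,\tau}(-1)^{\sigma+\tau}w_{\sigma\tau}F_\tau F'_\sigma,\qquad w_{\sigma\tau}=v_1(\tau)v_2(\sigma)\frac{\pi_{\sigma\cdot}\pi_{\cdot\tau}}{\pi_{\sigma\tau}}.$$

Let $(\sigma_0,\tau_0)$ be a most likely corner, and put $w=v_1(\tau_0)v_2(\sigma_0)$. Flipping one coordinate changes the conditional log odds of the other by $|J|$. Hence $w_{\sigma\tau}=we^{\xi_{\sigma\tau}}$ with $|\xi_{\sigma\tau}|\le3|J|$. Moreover,
$$\sum(-1)^{\sigma+\tau}\xi_{\sigma\tau}=-\sum(-1)^{\sigma+\tau}\log\pi_{\sigma\tau}=J,$$
so $\sum(-1)^{\sigma+\tau}w_{\sigma\tau}=w\{J+O(J^2)\}$.

Put $F=F_{\tau_0}$, $F'=F'_{\sigma_0}$ and $\chi=F_1-F_0=F'_1-F'_0$. Substituting $F_\tau=F+(\tau-\tau_0)\chi$ and $F'_\sigma=F'+(\sigma-\sigma_0)\chi$ gives
$$E_\pi(P_{ik}f\,P_{jl}f)=w(JFF'+\chi^2+\mathrm{Err}_1),\qquad JE_\pi(v_1v_2F_\tau F'_\sigma)=w(JFF'+\mathrm{Err}_2).$$
Both errors are bounded in absolute value by
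$$C\{J^2|FF'|+|J\chi|(|F|+|F'|)+|J|\chi^2\}\le\chi^2/2+C'J^2(F^2+F'^2)$$
when $|J|$ is small. The chosen corner has probability at least $1/4$, so $w(F^2+F'^2)\le4E_\pi\{v_1v_2(F_\tau^2+F_\sigma'^2)\}$. We conclude that
$$E_\pi(P_{ik}f\,P_{jl}f)\ge JE_\pi(v_1v_2F_\tau F'_\sigma)-CJ^2E_\pi\{v_1v_2(F_\tau^2+F_\sigma'^2)\}.$$
Multiply by the mass of the square, and sum over squares and over $k,l$. ∎

Since $\sum_{i\neq j}G_{ij}a_ia_j=|Za|^2-|a|^2$, the two lemmas give
$$\|\mathcal Lf\|_2^2\ge\rho^2\mu(Q)-C\rho^4\,\mu\Big\{\sum_i\Big(1+\sum_jG_{ij}^2d_j\Big)\Gamma_i\Big\}.\tag{A.5}$$

### C.3 Behavior on a set of high posterior probability

Let $\mathcal G=\{H\le K_0n\}$, for a constant $K_0$ chosen in Section C.5. For $\beta\in\mathcal G$, put
$$S=\{j:\beta_j\ne0\}\cup\{j:|z_j^\top(y-Z\beta)|\ge\lambda/2\}.$$
By (A.1) and (A.2), $|S|\le2K_0n/L+8K_0n/(\kappa\lambda^2)\le\bar s$ once $A$ is large in terms of $K_0$ and $\kappa$.

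Moving a coordinate $j\notin S$ raises $H$ by at least $L/2-1$, so $d_j\le2e^{1-L/2}\le1/(4p)$. Hence on $\mathcal G$, for every $u\in\mathbb R^n$,
$$\sum_jd_j(z_j^\top u)^2\le|u|^2/\kappa,\qquad\sum_jd_j\le Cn/\log p.\tag{A.6}$$
In particular, $\sum_jG_{ij}^2d_j\le1/\kappa$.

We next compare $\Gamma$ with $Q$ on $\mathcal G$. For $j\notin S$ we have $\Gamma_j/2-a_j^2\ge\Gamma_j/4$, so $\sum_{j\notin S}\Gamma_j\le4Q$. Then
$$|Za_{S^c}|^2\le\Big(\sum_{j\notin S}|a_j|\Big)^2\le\sum_{j\notin S}d_j\sum_{j\notin S}\Gamma_j\le Q.$$
The lower sparse eigenvalue now gives $\kappa|a_S|^2\le|Za_S|^2\le4Q$. Also $\sum_{j\in S}\Gamma_j\le2Q+2|a_S|^2$. Altogether, $\Gamma\le14Q/\kappa$ on $\mathcal G$.

Off $\mathcal G$, the last integrand in (A.5) is at most $2p\Gamma$, and $\mu(\Gamma1_{\mathcal G^c})\le2p\,\mu(\mathcal G^c)^{1/2}\|f\|_4^2$. With $\eta=Cp^2\mu(\mathcal G^c)^{1/2}$, we obtain
$$(1-C\rho^2)\rho^2\mu(Q)\le\|\mathcal Lf\|_2^2+\eta\|f\|_4^2,\qquad\mathcal E(f)\le C\mu(Q)+\eta\|f\|_4^2.\tag{A.7}$$
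The constants here depend only on $\kappa$. We take $\rho_0$ small enough that $C\rho_0^2\le1/2$.

### C.4 A crude global bound

The remainder in (A.7) leaves room for widely separated modes, which we now exclude. Put $M=B_1+2$ and $\Omega=\{H\le(B_1+4M)n\}$. By (A.3), $\mu(\Omega^c)\le e^{1-2Mn}$.

For $\beta\in\Omega$, we have $|\beta|_0\le Cn/L\le\bar s$ and $|Z\beta|^2\le Cn$. Hence $|\beta|^2\le Cn$. Join $\beta$ to zero by steps that each move one coordinate toward zero. The path has length $|\beta|_1/\rho\le|\beta|^2/\rho^2\le Cn^3$.

Along this path, the penalty and the Euclidean norm decrease. The upper sparse eigenvalue then gives $H\le Cn$ throughout. By (A.3), each edge on the path has $\mu(e)v_e\ge e^{-Cn}$. Since $\mathcal E(f)=\sum_e\mu(e)v_e(\nabla_ef)^2$, we get $|f(\beta)-f(0)|^2\le e^{Cn}\mathcal E(f)$.

Write the variance as half the mean squared difference between two independent draws. Apply the Cauchy–Schwarz inequality on the event that either draw lies outside $\Omega$. This gives
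$$\operatorname{Var}_\mu(f)\le e^{C_1n}\mathcal E(f)+Ce^{-Mn}\|f\|_4^2,\tag{A.8}$$
where $C_1$ depends only on $\kappa$ and $B$, and not on $A$ or $K_0$.

### C.5 Proof of Theorem 3(a)

Put $\zeta=e^{-(C_1+M)n}$. By (A.3) and $p\le e^n$, we can choose $K_0$ so that $\eta/\zeta^2\le e^{-Mn}$. We then choose $A$.

Let $g\in L^4(\mu)$ be centered. Define
$$f=(\mathcal L+\zeta)^{-1}g,\qquad\varepsilon=e^{-Mn}\|g\|_4^2,\qquad x=\|\mathcal Lf\|_2^2.$$
The operator $\zeta(\mathcal L+\zeta)^{-1}$ is Markov and preserves $\mu$. Thus $\zeta f$ is centered and $\|\zeta f\|_4\le\|g\|_4$, which implies $\eta\|f\|_4^2\le\varepsilon$.

The spectral theorem gives $\mathcal E(\zeta f)\le\zeta\|g\|_2^2$. By (A.8), $\|\zeta f\|_2^2\le C\varepsilon$. Since $g=\mathcal Lf+\zeta f$,
$$\|g\|_2\le x^{1/2}+C\varepsilon^{1/2},\qquad x\le x+\zeta\mathcal E(f)=\mathcal E(f,g).\tag{A.9}$$
We will use that $x^2\le b(x+\varepsilon)$ implies $x\le b+\varepsilon$.

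Take $g=u^\top\theta-\mu(u^\top\theta)$ with $|u|=1$. By (A.4), (A.7) and (A.9),
$$x^2\le\rho^2\mu(|Za|^2)\le\rho^2\mu(Q)\le(1+C\rho^2)(x+\varepsilon).$$
By (A.3), $\varepsilon\le Cne^{-Mn}\le C\rho^4$. Hence $\|g\|_2^2\le1+C\rho^2$, which is part (a). ∎

For a general centered $g$, (A.7) and (A.9) instead give $x^2\le\mathcal E(f)\mathcal E(g)\le C\rho^{-2}\mathcal E(g)(x+\varepsilon)$. Therefore
$$\operatorname{Var}_\mu(g)\le C\rho^{-2}\mathcal E(g)+Ce^{-Mn}\|g\|_4^2.\tag{A.10}$$
After changing $C$, this also holds without centering.

## D Proof of the remaining properties of the lattice prior

### D.1 Bounded responses

Fix $y\in[-1,1]^n$ and put $\alpha=1/\log p\ge1/n$. By (A.6), the entrywise bound on $Z$, and the choice of $K_0$,
$$\mathcal E(\theta_i)=\rho^2\mu\Big(\sum_jd_jZ_{ij}^2\Big)\le C\rho^2\alpha.$$
So (A.10) gives $\operatorname{Var}_\mu(\theta_i)\le C\alpha$. The same holds at $y+te_i$ for $|t|\le4$, because $|y+te_i|^2\le34n$. Thus $t\mapsto\log\mu(e^{t\theta_i})$ has second derivative at most $C\alpha$ on $[-4,4]$. The weights $u_i=e^{-y_i\theta_i}/\mu(e^{-y_i\theta_i})$ therefore satisfy
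$$\mu(u_i^4)\le C,\qquad\mu\{(u_i-1)^2\}\le C\alpha.$$

For a unit vector $b$, put $g=\sum_ib_i(u_i+y_i\theta_i)$ and $w_i=b_iy_i(u_i-1)$. Taylor's formula gives
$$|g(\beta\pm\rho e_j)-g(\beta)|\le\rho|z_j^\top w|+\frac{C\rho^2}{n}\sum_i|b_i|u_i,$$
with the right side evaluated at $\beta$. By (A.6), the function $\Gamma$ associated with $g$ is at most $C\rho^2(|w|^2+\alpha\sum_ib_i^2u_i^2)$ on $\mathcal G$. Off $\mathcal G$, it is at most $Cp\rho^2\sum_ib_i^2(1+u_i^2)$, and $p\,\mu(\mathcal G^c)^{1/2}\le C\alpha$. Hence $\mathcal E(g)\le C\rho^2\alpha$.

Since $\|g\|_4^2\le Cn^2$, (A.10) gives $\operatorname{Var}_\mu(g)\le C\alpha$. Applying part (a) to $\sum_ib_iy_i\theta_i$, we find
$$\operatorname{Var}_\mu\Big(\sum_ib_iu_i\Big)\le K:=1+C\rho^2+C\sqrt\alpha.$$

Let $y^{(i)}$ be $y$ with its $i$th entry set to zero. Then $\hat f(y^{(i)})-\hat f(y)=\operatorname{Cov}_\mu(f,u_i)$. Taking the supremum over $b$ gives
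$$\sum_i\{\hat f(y^{(i)})-\hat f(y)\}^2\le K\operatorname{Var}_\mu(f).$$
The Efron–Stein inequality states that $\operatorname{Var}h(Y)\le\sum_iE\{h(Y)-h_i\}^2$ whenever the $Y_i$ are independent and $h_i$ does not depend on $Y_i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Part (b) follows. ∎

### D.2 Gaussian responses

Write $Y=\theta^*+\epsilon$. Then $P(|Y|^2>B_1n)\le P(|\epsilon|^2>9n)\le2^{n/2}e^{-9n/4}$. In (2), use part (a) when $|Y|^2\le B_1n$. Otherwise use $\|\operatorname{Cov}_{\mu_Y}(\theta)\|_{\rm op}\le C(1+|Y|^2)$, which follows from (A.3). Two applications of the Cauchy–Schwarz inequality give the remainder in part (c). ∎

### D.3 Posterior contraction rate

With probability at least $1-C/p$, both $|Y|^2\le B_1n$ and $\max_j|z_j^\top\epsilon|\le2\sqrt{\log p}$. We work on this event.

Round $\beta^*$ toward zero to a lattice point $\beta^0$, with support $S_0$. Put $\xi=\theta^*-Z\beta^0$. Since $s\le n/L\le\bar s$, we have $|\xi|^2\le Cs\lambda^2$.

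For $\beta\in\Omega$, the difference $h=\beta-\beta^0$ has at most $\bar s$ nonzero entries when $A$ is large. The penalty is $\lambda$-Lipschitz, so
$$H(\beta)-H(\beta^0)\ge\tfrac12|Zh|^2-(\epsilon+\xi)^\top Zh+\operatorname{Pen}(h)-2\lambda|h_{S_0}|_1.$$
The lower sparse eigenvalue and Young's inequality give
$$\begin{aligned}\epsilon^\top Zh&\le|Zh|^2/12+12|h|_0\log p/\kappa,\\ \xi^\top Zh&\le|Zh|^2/12+3|\xi|^2,\\ 2\lambda|h_{S_0}|_1&\le|Zh|^2/12+12s\lambda^2/\kappa.\end{aligned}$$
By (A.2), $12|h|_0\log p/\kappa\le\operatorname{Pen}(h)/2$ for large $A$. Therefore
$$H(\beta)-H(\beta^0)\ge|Zh|^2/4+\operatorname{Pen}(h)/2-Cs\lambda^2.$$
Now $\mu(\beta)\le e^{H(\beta^0)-H(\beta)}$. Summing with (A.2) yields
$$\mu(\Omega,\ |Zh|^2>t)\le e^{1+Cs\lambda^2-t/4}.$$
Take $t$ to be a large multiple of $s\lambda^2$, and recall that $\mu(\Omega^c)\le e^{1-2Mn}\le C/p$. This proves part (d). ∎

### D.4 Details of posterior sampling

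Let $h_t$ be the density, with respect to $\mu$, of the sampler's law at time $t$. By reversibility and (A.3), $0\le h_t\le1/\mu(0)\le e^{1+B_1n/2}$. Since $M=B_1+2$, (A.10) gives
$$\frac{d}{dt}\operatorname{Var}_\mu(h_t)=-2\mathcal E(h_t)\le-c\rho^2\{\operatorname{Var}_\mu(h_t)-Ce^{-2n}\}.$$
Thus $\operatorname{Var}_\mu(h_t)\le e^{2+B_1n-c\rho^2t}+Ce^{-2n}$. The total variation distance is at most the square root of this variance, and proposals occur at total rate $2p$. This proves part (e) and completes the proof of Theorem 3. ∎
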